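\documentclass[11pt,reqno]{article}
\usepackage[top=1.8cm,bottom=1.8cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Classical equilibria for overpriced irreversible reinsurance under mean-variance criterion: Capacity and self-fulfilling runs}
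\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the role of the capacity constraint in the mean-variance reinsurance model of Liang, Luo and Zhang. We fix the regular control and assume that reinsurance is always overpriced, so that never buying is an equilibrium. We call an equilibrium classical if it solves the extended HJB system with continuous derivatives of at most exponential growth. Under any finite capacity, never buying is the only classical equilibrium. Under unlimited capacity and a premium rate independent of the coverage, every horizon carries a two-parameter family of further classical equilibria, provided the coefficient $\alpha$ of the coverage in the drift differs from the mean-reversion rate $b$. In these equilibria the insurer buys along a reflecting barrier that escapes to infinity in finite time. Until then, they are worse than never buying if $\alpha<b$, and better at waiting states far from the barrier if $\alpha>b$. For $\alpha=b$, uniqueness returns among continuous threshold laws whose expected purchases are bounded on the waiting region.
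\end{abstract}

\section{Introduction}
Under the mean-variance (MV) criterion, a plan that is optimal today is in general abandoned tomorrow. Following Strotz (1955), one therefore looks for an equilibrium among the successive selves of the decision maker. Basak and Chabakauri (2010) did so for portfolio selection, and Bj\"ork, Khapko and Murgoci (2017) described Markovian equilibria by an extended Hamilton--Jacobi--Bellman (HJB) system. This system is usually solved by an ansatz, which leaves open whether other equilibria exist.

Multiplicity is familiar on an infinite horizon; see Ekeland and Lazrak (2010) for growth and Christensen and Lindensj\"o (2020) for stopping. For regular control on a finite horizon, Yong (2012) and Lei and Pun (2023) obtained well-posedness results for equilibrium HJB equations. Hu, Jin and Zhou (2017) proved uniqueness of open-loop equilibria in linear-quadratic problems. More recently, L\"u, Ma and Wang (2026) treated non-exponential discounting with possibly degenerate diffusion. They gave conditions for uniqueness, and also constructed smooth models with two classical solutions.

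For singular control, Liang, Luo and Yuan (2024) introduced equilibrium control laws. The MV criterion was then studied by Dai, Jia and Jin (2024) for transaction costs, by Liang and Luo (2025) for irreversible reinsurance, and by Cao, Li, Young and Zou (2026) for dividends. Our starting point is Liang, Luo and Zhang (2026), referred to below as LLZ. They added a regular control and let the accumulated coverage enter the drift. Their explicit equilibrium, like that of Liang and Luo (2025), buys a deterministic amount of reinsurance.

LLZ bound the coverage by a capacity $m$. The mathematical purpose of this bound, according to their Remark~2.1, is to keep the terminal problem finite. If reinsurance is overpriced at all times, the terminal problem is finite without it and the explicit equilibrium buys nothing, so the bound appears to play no role. We ask whether removing it changes the set of equilibria. With the regular control fixed and reinsurance overpriced, we obtain the following results.

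First, for every finite $m$, never buying is the only classical equilibrium (Theorem~\ref{finite}). Here ``classical'' refers to the HJB system and the smoothness and growth conditions of Definition~\ref{classical}. The action region may have any shape, and there is no restriction on the horizon or the risk aversion.

Second, let $m=\infty$ and let the premium rate depend on time only. If the coefficient $\alpha$ of the coverage in the drift differs from the mean-reversion rate $b$, there is a two-parameter family of classical equilibria in which the insurer buys with positive probability (Theorem~\ref{runs}). We call them \emph{runs}: each self buys in order to remove the variance created by the purchases of later selves. They exist for every horizon and every positive loading, although the noise is nondegenerate and the terminal self strictly prefers not to buy. If $\alpha=b$, uniqueness holds within a class of threshold laws of the same form (Theorem~\ref{balanced}). Within that class we thus obtain an exact criterion (Corollary~\ref{criterion}). To the best of our knowledge, neither the uniqueness nor the multiplicity was known for MV singular control.

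Finally, we compare runs with never buying (Proposition~\ref{welfare}). We also show that runs remain equilibria of the mixed regular-singular problem in a range of parameters where the coverage does not enter the drift and both business lines are risky (Proposition~\ref{mixed}).

The runs are built by perturbing a travelling wave. Linearization at a wave and exponential weights are standard tools; see Sattinger (1976) and Brauner, Hulshof and Lunardi (2000). The difficulty here is that the speed of the wave blows up in finite time.

Section~\ref{model} sets up the model. Section~\ref{unique} proves the uniqueness results, Section~\ref{multiple} constructs the runs, and Section~\ref{structure} studies their properties.

\section{Model}\label{model}
\subsection{Problem setting}
Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. The coverage $\xi$ is adapted, non-decreasing and c\`adl\`ag, and is bounded by $m\in(0,\infty]$. The risk exposure follows
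\begin{equation}\label{X}
\dd X_s=(a_0-\alpha\xi_s-bX_s)\,\dd s+\sigma\,\dd B_s-\dd\xi_s,\qquad X_{t-}=x,\quad \xi_{t-}=y,
\end{equation}
where $a_0\in\Rb$, $\alpha\ge0$ and $b,\sigma>0$. With constants $\gamma,\theta,\rho>0$, the insurer minimizes
\[
J(x,t,y;\xi)=\Eb X_T+\gamma\Var X_T+\theta\,\Eb\int_t^T c(s,\xi_{s-})\ee^{\rho(T-s)}\circ\dd\xi_s .
\]
The symbol $\circ$ means that the premium rate $c$ is integrated over the levels crossed by a jump. This is the model of LLZ, Section~5, with regular control $\pi\equiv u$, so that $\alpha=\alpha_2u$ and $\sigma=\sigma_L(1-u)+\sigma_Hu$. All constant terms of the drift are collected in $a_0$, which is kept finite when $m=\infty$.

One unit bought at time $t$ lowers $X_T$ by $a(t)$, and its price exceeds this benefit by the \emph{loading} $\ell(t,y)$:
\[
a(t):=\ee^{-b(T-t)}+\frac{\alpha}{b}\big(1-\ee^{-b(T-t)}\big),\qquad
\ell(t,y):=\theta c(t,y)\ee^{\rho(T-t)}-a(t).
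\]
The following assumption is in force throughout.

\begin{assumption}[Overpriced reinsurance]\label{over}
The function $c$ is $C^2$, and $\ell\ge\ell_0>0$. If $m=\infty$, then $c$ does not depend on $y$.
\end{assumption}

We replace $x$ by $\ee^{-b(T-t)}x+(a_0-\alpha y)(1-\ee^{-b(T-t)})/b$ and $t$ by $\int_0^t\sigma^2\ee^{-2b(T-s)}\dd s$, and keep the same letters. This leaves $X_T$ and the definitions below unchanged. The problem becomes
\begin{equation}\label{normal}
\dd X_s=\dd B_s-a(s)\,\dd\xi_s,\qquad J=\Eb X_T+\gamma\Var X_T+\Eb\int_t^T(a+\ell)\circ\dd\xi .
\end{equation}
The function $a$ is smooth and positive. If $\alpha=b$, then $a\equiv1$. Otherwise $a'$ never vanishes and has the sign of $b-\alpha$. We use \eqref{normal} everywhere except in Section~\ref{mixedsec}.

\subsection{Admissible Control Law and Equilibrium Law}
Let $\Qc:=\Rb\times[0,T]\times[0,m]$, with $y<\infty$ if $m=\infty$. A control law is a partition of $\Qc$ into a waiting region $W$ and an action region $P$. It is \emph{admissible} if, from every initial point, the associated Skorohod problem has a unique strong solution, with predictable jumps, $\Eb X_T^2<\infty$ and finite expected cost. In that problem the state stays in $\overline W$ after the initial time, and $\xi$ increases only in $P$. A jump sweeps a segment that lies in $P$, except possibly for its endpoint. This convention is used in the verification proof of LLZ; see also Jia, Liang and Luo (2026).

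\begin{definition}[Equilibrium law; LLZ, Definition 2.3]
An admissible law, with cost $V(x,t,y)$, is an equilibrium if its action at time $T$ is optimal and, for all $(x,t,y)\in\Qc$ with $t<T$,
\[
\liminf_{h\downarrow0}\frac{J(x,t,y;\xi^h)-V(x,t,y)}{h}\ge0 .
\]
Here $\xi^h$ equals $\eta$ on $[t,t+h)$ and follows the law afterwards. The perturbation $\eta$ is any control with a deterministic initial jump and with $\eta_{(t+h)-}-\eta_t\le Mh$ for some constant $M$ and all small $h$.
\end{definition}

\subsection{Classical Equilibrium}
For an admissible law put $g(x,t,y):=\Eb X_T$, and define
\[
v:=V-x-\gamma(T-t),\qquad w:=g-x .
\]
These functions vanish for the \emph{null law} $P=\emptyset$. In general, with $I:=\int_t^Ta\,\dd\xi$,
\begin{equation}\label{vw}
w=-\Eb I,\qquad v=\Eb\int_t^T\ell\circ\dd\xi+\gamma\Var I-2\gamma\Cov(B_T-B_t,I).
\end{equation}
We write
\[
\Ac:=\partial_t+\tfrac12\partial_{xx},\qquad D:=\partial_y-a(t)\partial_x,\qquad \Lambda:=\Ac V+\gamma g_x^2=\Ac v+\gamma(g_x^2-1).
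\]
The letter $K$ denotes a positive constant that may change from line to line.

\begin{definition}[Classical equilibrium]\label{classical}
An equilibrium law is classical if the following hold.

(1) $V\in C^{2,1,1}(\Qc)$ and $g\in C^{1,1,1}(\Qc)$. These functions and the corresponding derivatives are $O(\ee^{K(|x|+y)})$.

(2) $P=\{\ell+Dv=0,\ y<m\}$, and
\begin{equation}\label{HJB}
\min\{\Lambda,\ \ell+Dv\}=0\ \text{ for } y<m,\qquad \Ac g=0\ \text{ in }W,\qquad Dg=0\ \text{ on }P .
\end{equation}
\end{definition}

System \eqref{HJB} is the extended HJB system of LLZ. As in their Remark~3.1, $g_{xx}$ may jump at the free boundary. The next lemma is the version of their verification argument that we need.

\begin{lemma}\label{verify}
An admissible law that buys nothing at time $T$, and whose functions $V,g$ satisfy (1) and (2), is an equilibrium. In particular, the null law is a classical equilibrium.
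\end{lemma}
\begin{proof}
Buying nothing at $T$ is optimal because $\ell>0$. Let $t<T$, let $(x',t,y')$ be the state after the initial jump of $\eta$, and put $Y_h:=(X_{(t+h)-},t+h,\eta_{(t+h)-})$. The law of total variance gives
\[
J(x,t,y;\xi^h)=\Eb\Big[V(Y_h)+\int_{[t,t+h)}(a+\ell)\circ\dd\eta\Big]+\gamma\Var g(Y_h).
\]
By It\^o's formula and \eqref{HJB}, the expectation is at least
\[
V(x,t,y)-\gamma\Eb\int_t^{t+h}g_x^2\,\dd s=V(x,t,y)-\gamma h\,g_x^2(x',t,y')+o(h).
\]
By (1), $g(Y_h)=g(x',t,y')+g_x(x',t,y')(B_{t+h}-B_t)+o(\sqrt h)$ in $L^2$. Hence $\Var g(Y_h)=h\,g_x^2(x',t,y')+o(h)$, and the terms of order $h$ cancel.
\end{proof}

\section{Uniqueness of the Equilibrium}\label{unique}
\subsection{Finite Capacity}
We first show that a finite capacity, however large, excludes all purchases. The argument descends from the level $y=m$.

\begin{theorem}\label{finite}
Under Assumption~\ref{over}, if $m<\infty$, the null law is the only classical equilibrium.
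\end{theorem}
\begin{proof}
Consider a classical equilibrium. Let $\delta\le1$, $0<t_2-t_1\le\delta$ and $0<y_2-y_1\le\delta$. Suppose that $P$ meets neither $\{t\ge t_2\}$ nor $\{t\ge t_1,\ y\ge y_2\}$. We show that $P$ misses $\{t\ge t_1,\ y=y_1\}$ whenever $\delta$ is below a threshold depending only on the model. The same then holds at every level between $y_1$ and $y_2$. Since $v(\cdot,T,\cdot)=0$, the set $P$ misses $\{t=T\}$, and by definition it misses $\{y=m\}$. Finitely many applications therefore give $P=\emptyset$.

We work on $\Rb\times[t_1,t_2]\times[y_1,y_2]$, and $K$ depends only on the model. From this set the law buys at most $\delta$, and it buys nothing if $t=t_2$ or $y=y_2$. By \eqref{vw},
\begin{equation}\label{small}
|v|+|w|\le K\delta,\qquad v=w=0\ \text{ if }t=t_2\text{ or }y=y_2 .
\end{equation}

\textbf{Step 1. We bound $q:=-Dg$.}

In the relatively open set $W\cap\{y<m\}$, the functions $g_x$ and $g_y$ are locally uniform limits of difference quotients, so $\Ac g_x=\Ac g_y=0$. Thus $q$ is smooth in $(x,t)$ there, and
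\begin{equation}\label{q}
\Ac q=a'g_x\ \text{ in }W,\qquad q=0\ \text{ on }P,\qquad q=a(t_2)\ \text{ at }t=t_2 .
\end{equation}
Run the uncontrolled process from a point of $W$ with $y<y_2$, up to the time $\vartheta$ at which it reaches $P$ or $t_2$. Along it $g$ is a martingale, so \eqref{small} gives $\Eb\int_t^\vartheta g_x^2\,\dd s\le K$. Dynkin's formula and \eqref{q} yield $|q|\le K$.

\textbf{Step 2. We estimate the slope of $g$.}

Use $z:=x+a(t)(y-y_1)$ in place of $x$. Then
\[
D=\partial_y,\qquad \Ac=\Ac_0+a'(t)(y-y_1)\partial_z,\qquad \Ac_0:=\partial_t+\tfrac12\partial_{zz}.
\]
Fix $(z,t)$, let $Z_s:=z+B_s-B_t$, and write
\[
\|f(y)\|_*^2:=\Eb\int_t^{t_2}f(Z_s,s,y)^2\,\dd s,\qquad N_1:=\sup_y\|g_z(y)\|_*,\qquad N_2:=\sup_y\|v_z(y)\|_* .
\]
Both suprema are finite by the growth condition.

For $\varepsilon>0$ let $F(q):=((|q|-\varepsilon)^+)^2$. This function of $(z,t)$ vanishes near $P$, so It\^o's formula applies. For stopping times $\vartheta_n\uparrow t_2$ that confine $(Z_s,s)$ to compact subsets of $\{s<t_2\}$,
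\begin{equation}\label{energy}
\Eb\int_t^{\vartheta_n}q_z^2\mathbf 1_{\{|q|>\varepsilon\}}\dd s
=\Eb F\big(q(Z_{\vartheta_n},\vartheta_n,y)\big)-F\big(q(z,t,y)\big)-\Eb\int_t^{\vartheta_n}F'(q)\Ac_0q\,\dd s .
\end{equation}
We have $|q|\le K$, and $|\Ac_0q|\le K(|g_z|+|q_z|)$ where $q\ne0$. Absorb the term in $q_z$ by Young's inequality, and let $n\to\infty$ and $\varepsilon\to0$. Since $\sgn(q)(|q|-\varepsilon)^+\to q$ uniformly, $q$ has a weak derivative $q_z$ with $\|q_z(y)\|_*^2\le K(1+N_1)$.

Now $g_y=-q$, and $g_z=1$ at $y=y_2$. Minkowski's inequality gives
\[
\|g_z(y)-g_z(y')\|_*\le K(1+N_1)^{1/2}|y-y'|,\qquad N_1\le\sqrt\delta+K\delta(1+N_1)^{1/2}.
\]
It follows that
\begin{equation}\label{gz}
N_1\le K\sqrt\delta,\qquad \|g_z(y)-g_z(y')\|_*\le K|y-y'| .
\end{equation}

\textbf{Step 3. We estimate $\Lambda$ and $v_z$.}

The function $\Lambda$ is continuous and nonnegative, and it vanishes at $y=y_2$. The relatively open set $\{\Lambda>0\}$ lies in $P$. On this set $v_y=-\ell$ and $g_y=0$, so $\Lambda_y=-\ell_t+a'v_z$. Therefore, for $y<y'$ and each $(z,t)$,
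\begin{equation}\label{Lam}
|\Lambda(y')-\Lambda(y)|\le\int_y^{y'}\big(|\ell_t|+|a'v_z|\big)\,\dd y'' .
\end{equation}
Moreover,
\begin{equation}\label{A0v}
\Ac_0v=\Lambda-\gamma(g_z^2-1)-a'(y-y_1)v_z .
\end{equation}
By \eqref{gz}--\eqref{A0v}, $\Eb\int_t^{t_2}|\Ac_0v|\,\dd s\le K(\delta+\delta^{3/2}N_2)$ at each level. It\^o's formula for $v^2$ and \eqref{small} give $N_2^2\le K\delta(\delta+\delta^{3/2}N_2)$. Hence $N_2\le K\delta$.

\textbf{Step 4. We show that buying is strictly unprofitable.}

At each level, $v(z,t,y)=-\Eb\int_t^{t_2}\Ac_0v(Z_s,s,y)\,\dd s$. Subtract the identities at $y$ and $y_1$, and use \eqref{gz}--\eqref{A0v}:
\[
|v(z,t,y)-v(z,t,y_1)|\le K(\delta+\sqrt\delta N_2)(y-y_1)+2\gamma N_1\|g_z(y)-g_z(y_1)\|_*\le K\sqrt\delta\,(y-y_1).
\]
Thus $\ell+Dv\ge\ell_0-K\sqrt\delta>0$ at level $y_1$ when $\delta$ is small. As $(z,t)$ was arbitrary, the proof is complete.
\end{proof}

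\subsection{Unlimited Capacity with $\alpha=b$}
We call a law a \emph{bounded threshold law} if $w$ is bounded on $W$ and
\[
P=\{(x,t,y)\in\Qc:\ y\le k(x+a(t)y,t),\ y<m\}
\]
for a continuous function $k:\Rb\times[0,T]\to\Rb$. The quantity $x+a(t)y$ is unchanged by a purchase, so such a law buys up to the level $k$. The next proof is in the spirit of the uniqueness theorem of Widder (1944) for positive solutions of the heat equation.

\begin{theorem}\label{balanced}
Under Assumption~\ref{over}, if $m=\infty$ and $\alpha=b$, the null law is the only classical equilibrium among bounded threshold laws.
\end{theorem}
\begin{proof}
Suppose that $P\neq\emptyset$, and let $t_2$ be the supremum of the times occurring in $P$. By continuity $v=w=0$ for $t\ge t_2$. Hence $P\subset\{t<t_2\}$ and $t_2>0$. Constants may now depend on the equilibrium, but not on the initial point or on the number $\delta$ used below.

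Since $a\equiv1$, the process $Z=X+\xi$ is a Brownian motion. Moreover $\xi_T=y\vee k^*$, where $k^*:=\max_{[t,T]}k(Z_s,s)$. We use the coordinate $z=x+y$ and put $p(z,t,y):=\Pb(k^*\ge y)$. Then $-w=\int_y^\infty p\,\dd y'$, and $q=1-p$ for $y>0$. Let $|w|\le K_0$ on $\overline W$. Markov's inequality and the strong Markov property give
\begin{equation}\label{tail}
p(z,t,y+2nK_0)\le2^{-n}\qquad\text{for } y\ge k(z,t)^+,\ n\in\mathbb N .
\end{equation}

\textbf{Step 1. We show that large purchases have at least geometric probability.}

Let $0<t_2-t\le\delta$. As $a'=0$ and $0\le q\le1$, identity \eqref{energy} gives $\|q_z(y)\|_*^2\le1-q(z,t,y)^2\le\min\{1,2p(z,t,y)\}$. Therefore
\[
\|g_z(y)-g_z(y')\|_*\le|y-y'|,\qquad \|g_z(y)\|_*\le\sqrt\delta+\int_y^\infty\sqrt{2p(z,t,y')}\,\dd y' .
\]
Step 4 of the preceding proof, with $a'=0$ in \eqref{Lam} and \eqref{A0v}, yields
\[
|v_y(z,t,y)|\le K\sqrt\delta+K\int_y^\infty\sqrt{p(z,t,y')}\,\dd y' .
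\]
At $y=k(z,t)\ge0$ the left side is at least $\ell_0$. For small $\delta$ the integral is thus bounded below by a positive constant. Its integrand is non-increasing, is at most one, and obeys \eqref{tail}. Hence $p(z,t,y+d)\ge p_0$ for some constants $d,p_0>0$. Restarting at the successive hitting times of the levels $y+nd$, we obtain
\begin{equation}\label{lower}
p(z,t,y+nd)\ge p_0^n,\qquad n\in\mathbb N .
\end{equation}

\textbf{Step 2. We show that their probability decays faster.}

Let $H(z,t):=-w(z,t,0)\ge k(z,t)$, and start $Z$ from $(0,0)$. Then $H(Z_t,t)\le\Eb[(k^*)^+\mid\mathcal F_t]$, so \eqref{tail} gives $\sup_t\Eb\,\ee^{H(Z_t,t)/K}<\infty$. By the growth condition on $w_z$, we have $H(\cdot,t)\ge H(z,t)-1$ on an interval of length $\ee^{-K(1+|z|)}$ around $z$. For $t\ge t_2/2$, the variable $Z_t$ lies in this interval with probability at least $\ee^{-K(1+z^2)}$. Thus
\[
k(z,t)\le H(z,t)\le K(1+z^2),\qquad t\ge t_2/2 .
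\]
Choose $(z,t)$ with $k(z,t)\ge0$ and $t_2-t\le\delta\le t_2/2$. Since $k<0$ after $t_2$, the Gaussian tail of $\max_{[t,t_2]}|Z|$ gives $p(z,t,y')\le\ee^{-y'/(K\delta)}$ for large $y'$. This contradicts \eqref{lower} when $\delta$ is small.
\end{proof}

\section{Multiplicity under Unlimited Capacity}\label{multiple}
\subsection{Equilibrium Characterization}
Let $m=\infty$ and $\alpha\ne b$. Fix $t_*\in(0,T]$, put $\varsigma:=\sgn(b-\alpha)$, and define, for $t<t_*$,
\begin{equation}\label{not}
z:=\varsigma\big(x+a(t_*)y\big),\qquad \kappa(t):=|a(t_*)-a(t)|,\qquad
A:=\frac a\kappa,\quad S:=\frac\ell\kappa,\quad \lambda:=\frac{\gamma A^2}{S}=\frac{\gamma a^2}{\ell\kappa}.
\end{equation}
A unit bought at time $t<t_*$ raises $z$ by $\kappa(t)$. The function $\lambda$ is comparable to $1/(t_*-t)$.

\begin{theorem}[Self-fulfilling runs]\label{runs}
Let Assumption~\ref{over} hold, with $m=\infty$ and $\alpha\neq b$. There are constants $\delta_1,K_1>0$, depending only on $\gamma$ and on positive lower bounds and $C^2$ bounds for $a$ and $\ell$, with the following property. Suppose that
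\begin{equation}\label{cond}
\kappa(0)\le\delta_1,\qquad \kappa\Big(\frac{|\ell'|}{\ell}+\frac{2|a'|}{a}\Big)\le|a'|\quad\text{on }[0,t_*].
\end{equation}
Then for every $\beta_0\in\Rb$ there is $\beta\in C^1([0,t_*))$, with $\beta(0)=\beta_0$ and $|\beta'+\lambda|\le K_1\kappa(0)\lambda\le\lambda/2$, such that
\begin{equation}\label{P}
P:=\{(x,t,y)\in\Qc:\ t<t_*,\ z\le\beta(t)\},\qquad W:=\Qc\setminus P
\end{equation}
is a classical equilibrium and a bounded threshold law. From every state with $t<t_*$ it buys with positive probability. From a state on the barrier,
\begin{equation}\label{size}
\Big|\,\Eb\int_t^Ta\,\dd\xi-\frac{\ell(t)}{2\gamma a(t)}\Big|\le K_1\kappa(0).
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{cond} holds for all sufficiently small $t_*$, because $a'$ does not vanish. Every horizon therefore carries a family of equilibria indexed by $(t_*,\beta_0)$. If the loading is a fixed constant and $|\alpha-b|$ is small, \eqref{cond} holds for every $t_*\in(0,T]$. The barrier tends to $-\infty$ logarithmically as $t\uparrow t_*$. By \eqref{size}, the expected size of a run does not shrink with the time left.
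\end{remark}

Theorems~\ref{finite}, \ref{balanced} and \ref{runs} combine as follows.

\begin{corollary}\label{criterion}
Under Assumption~\ref{over}, the classical equilibrium is unique among bounded threshold laws if and only if $m<\infty$ or $\alpha=b$.
\end{corollary}

\subsection{The Rescaled Free Boundary Problem}
We seek $v$ and $w$ as functions of $(z,t)$, so that $D=\kappa\partial_z$. In the waiting region, \eqref{HJB} and smooth fit require
\begin{equation}\label{fbp}
\begin{cases}
\Ac w=0,\qquad \Ac v+\gamma(w_z^2+2\varsigma w_z)=0,& z>\beta(t),\\
w_z=A,\qquad v_z=-S,\qquad v_{zz}=0,& z=\beta(t).
\end{cases}
\end{equation}
Introduce the variables $\zeta,\tau$ and the unknowns $r,\Phi,U$ by
\begin{equation}\label{scale}
\zeta=\lambda(t)(z-\beta(t)),\quad \tau=-\int_0^t\lambda^2\dd s,\quad \beta'=-\lambda\,(1+r(\tau)),\quad w_z=A\,\Phi(\zeta,\tau),\quad v_z=S\,U(\zeta,\tau).
\end{equation}
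The time $t_*$ corresponds to $\tau=-\infty$. Regard
\begin{equation}\label{eps}
\epsilon_1:=\frac{\lambda'}{\lambda^3},\qquad \epsilon_2:=\frac{A'}{A\lambda^2},\qquad \epsilon_3:=\frac{\varsigma}{A}
\end{equation}
as functions of $\tau$, and set
\[
L:=\partial_\tau-\tfrac12\partial_{\zeta\zeta}-\partial_\zeta,\qquad L_r:=L-(r+\epsilon_1\zeta)\partial_\zeta .
\]
The chain rule gives $\Ac(n(t)F)=n'F-n\lambda^2L_rF$. Also $\gamma A^2=S\lambda$ and $S'/(S\lambda^2)=2\epsilon_2-\epsilon_1$. After differentiating the equations of \eqref{fbp} in $z$, we arrive at
\begin{equation}\label{sys}
\begin{cases}
(L_r-\epsilon_2)\Phi=0,\qquad (L_r-2\epsilon_2+\epsilon_1)U=(\Phi^2+2\epsilon_3\Phi)_\zeta,&\zeta>0,\\
\Phi=1,\qquad U=-1,\qquad U_\zeta=0,&\zeta=0 .
\end{cases}
\end{equation}
For $\epsilon=0$ this system has the travelling wave
\[
r=0,\qquad \Phi_0=\ee^{-2\zeta},\qquad U_0=(1-\ee^{-2\zeta})^2-1,\qquad \Psi_0:=U_0'=4\ee^{-2\zeta}-4\ee^{-4\zeta}.
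\]

For $j\in\{1/2,5/2\}$, let $\Cc^j_\mu$ be the space of functions $F$ on $[0,\infty)\times\Rb$ for which $\ee^{\mu\zeta}F$ has finite norm in the parabolic H\"older space $C^{j,j/2}$. For functions of $\tau$ alone, $\|\cdot\|_j$ is the norm of the bounded H\"older space $C^j(\Rb)$.

\begin{lemma}\label{linear}
Let $\|r\|_{1/4},\|\epsilon_0\|_{1/4},\|\epsilon_1\|_{1/4}\le1/16$ and $\epsilon_1\ge0$.

(1) Let $1\le\mu'<\mu\le3/2$ and $f\in\Cc^{1/2}_\mu$. Then $(L_r-\epsilon_0)F=f$, $F(0,\cdot)=0$ has a unique solution in $\Cc^{5/2}_{\mu'}$. Its norm is at most $K\|f\|_{\Cc^{1/2}_\mu}$, with $K$ depending only on $\mu$ and $\mu'$.

(2) Let $F$ be continuous, of class $C^{2,1}$ for $\zeta>0$, with $\ee^{\zeta}F$ bounded. If $(L_r-\epsilon_0)F\ge0$ and $F(0,\cdot)\ge0$, then $F\ge0$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{wave}
There are absolute constants $\delta_0,K>0$ with the following property. Let $\epsilon:\Rb\to\Rb^3$ satisfy $\epsilon_1\ge0$ and $[\epsilon]:=\sup|\epsilon|+\operatorname{Lip}(\epsilon)\le\delta_0$. Then \eqref{sys} has a solution for all $\tau\in\Rb$, with $U=-\int_\zeta^\infty\Psi\,\dd\zeta'$ and
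\begin{equation}\label{close}
\|r\|_{1/4}+\|\Phi-\Phi_0\|_{\Cc^{5/2}_1}+\|\Psi-\Psi_0\|_{\Cc^{5/2}_1}\le K[\epsilon].
\end{equation}
\end{proposition}
\begin{proof}
Each use of Lemma~\ref{linear}(1), and each multiplication by $\zeta$, costs an arbitrarily small part of the weight $\mu$. We start from $\mu=3/2$ and perform a fixed number of these operations, so all weights can be kept above $1$. We omit them from the notation.

\textbf{Step 1. We reduce the system to one equation for $r$.}

Let $\chi:=\|r\|_{1/4}+[\epsilon]$ be small. Define $\Phi$ and then $\Psi$ by solving, with zero boundary values,
\begin{align*}
(L_r-\epsilon_2)(\Phi-\Phi_0)&=(r+\epsilon_1\zeta)\Phi_0'+\epsilon_2\Phi_0,\\
(L_r-2\epsilon_2)(\Psi-\Psi_0)&=(r+\epsilon_1\zeta)\Psi_0'+2\epsilon_2\Psi_0+(\Phi^2-\Phi_0^2+2\epsilon_3\Phi)_{\zeta\zeta}.
\end{align*}
Both differences are $O(\chi)$ in $\Cc^{5/2}$. The second equation says that $(L_r-2\epsilon_2)\Psi=(\Phi^2+2\epsilon_3\Phi)_{\zeta\zeta}$. Integrating it from $\zeta$ to $\infty$ shows that $\Phi$ and $U:=-\int_\zeta^\infty\Psi$ satisfy all of \eqref{sys}, except possibly
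\[
\Nc(r):=1+U(0,\cdot)=0 .
\]
At $\zeta=0$, where $\Psi=0$, the equation for $U$ reads
\begin{equation}\label{trace}
\Nc(r)'=\tfrac12\Psi_\zeta(0,\cdot)+2(1+\epsilon_3)\Phi_\zeta(0,\cdot)+(2\epsilon_2-\epsilon_1)U(0,\cdot).
\end{equation}
First spatial derivatives of functions in $\Cc^{5/2}$ are $C^{3/4}$ in time. Hence $\Nc(r)\in C^{7/4}(\Rb)$. Since $U_0(0)=-1$ and $\frac12\Psi_0'(0)+2\Phi_0'(0)=0$,
\begin{equation}\label{N0}
\|\Nc(0)\|_{7/4}\le K[\epsilon].
\end{equation}

\textbf{Step 2. We linearize $\Nc$.}

For $\varrho\in C^{1/4}(\Rb)$, let $\phi$ and $\psi$ vanish at $\zeta=0$ and solve
\[
L\phi=\varrho\,\Phi_0',\qquad L\psi=\varrho\,\Psi_0'+2(\Phi_0\phi)_{\zeta\zeta}.
\]
Put $\Kc\varrho:=-\int_0^\infty\psi\,\dd\zeta$. Then $(\Kc\varrho)'=\frac12\psi_\zeta(0,\cdot)+2\phi_\zeta(0,\cdot)$.

Let $\tilde r$ be a second small function, with solutions $\tilde\Phi,\tilde\Psi$, and add $\|\tilde r\|_{1/4}$ to $\chi$. Set $\varrho=r-\tilde r$, $\bar\Phi=\Phi-\tilde\Phi$ and $\bar\Psi=\Psi-\tilde\Psi$. Then
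\[
(L_r-\epsilon_2)\bar\Phi=\varrho\,\tilde\Phi_\zeta,\qquad
(L_r-2\epsilon_2)\bar\Psi=\varrho\,\tilde\Psi_\zeta+\big((\Phi+\tilde\Phi+2\epsilon_3)\bar\Phi\big)_{\zeta\zeta},
\]
so $\bar\Phi$ and $\bar\Psi$ are $O(\|\varrho\|_{1/4})$ in $\Cc^{5/2}$. Next,
\begin{align*}
L(\bar\Phi-\phi)&=\varrho(\tilde\Phi-\Phi_0)_\zeta+(r+\epsilon_1\zeta)\bar\Phi_\zeta+\epsilon_2\bar\Phi,\\
L(\bar\Psi-\psi)&=\varrho(\tilde\Psi-\Psi_0)_\zeta+(r+\epsilon_1\zeta)\bar\Psi_\zeta+2\epsilon_2\bar\Psi
+\big((\Phi+\tilde\Phi-2\Phi_0+2\epsilon_3)\bar\Phi+2\Phi_0(\bar\Phi-\phi)\big)_{\zeta\zeta}.
\end{align*}
Thus $\bar\Phi-\phi$ and $\bar\Psi-\psi$ are $O(\chi\|\varrho\|_{1/4})$ in $\Cc^{5/2}$. With \eqref{trace}, this gives
\begin{equation}\label{rem}
\|\Nc(r)-\Nc(\tilde r)-\Kc(r-\tilde r)\|_{7/4}\le K\chi\,\|r-\tilde r\|_{1/4}.
\end{equation}

\textbf{Step 3. We show that $\Kc:C^{1/4}(\Rb)\to C^{7/4}(\Rb)$ is an isomorphism.}

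Take $\varrho=\ee^{i\omega\tau}$ with $\omega\ne0$, and let $\nu:=\sqrt{1+2i\omega}$ with positive real part. Substitution shows that
\[
\phi=\frac{\varrho}{i\omega}\big(\Phi_0'+2\ee^{-(1+\nu)\zeta}\big),\qquad
\psi=\frac{\varrho}{i\omega}\,\partial_\zeta\big(\Psi_0+d_1\ee^{-(3+\nu)\zeta}+d_2\ee^{-(1+\nu)\zeta}\big),
\]
where $d_1=2(3+\nu)/(1+\nu)$ and $(3+\nu)d_1+(1+\nu)d_2=\Psi_0'(0)=8$. We have $(1+\nu)(d_1+d_2)=8-2d_1=4(\nu-1)/(1+\nu)$ and $i\omega=(\nu^2-1)/2$. Hence
\begin{equation}\label{symbol}
\Kc\,\ee^{i\omega\tau}=\frac{d_1+d_2}{i\omega}\,\ee^{i\omega\tau}=\Big(\frac{2}{1+\sqrt{1+2i\omega}}\Big)^{3}\ee^{i\omega\tau}.
\end{equation}

Consider locally uniform convergence of sequences bounded in $C^{1/4}$. The operator $\Kc$ is continuous for this convergence, by compactness and the uniqueness in Lemma~\ref{linear}. So is the Fourier multiplier with symbol \eqref{symbol}, because that symbol lies in $H^1(\Rb)$ and thus has an integrable kernel. The two operators agree on constants (let $\omega\to0$), and hence on trigonometric polynomials. These are dense for this convergence, so the operators coincide.

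We use the following fact (Bahouri, Chemin and Danchin, 2011, Proposition~2.78). A smooth symbol whose $n$-th derivative is $O((1+|\omega|)^{d-n})$ for every $n\ge0$ maps $B^j_{\infty,\infty}$ boundedly into $B^{j-d}_{\infty,\infty}$. For positive non-integer $j$, the space $B^j_{\infty,\infty}$ is $C^j$. The symbol \eqref{symbol} satisfies the hypothesis with $d=-3/2$, and its reciprocal does so with $d=3/2$. This proves the claim.

\textbf{Step 4. We solve $\Nc(r)=0$.}

By \eqref{N0} and \eqref{rem}, if $\delta_0$ is small, $r\mapsto r-\Kc^{-1}\Nc(r)$ is a contraction of a closed ball $\{\|r\|_{1/4}\le K[\epsilon]\}$ into itself. Its fixed point solves \eqref{sys}, and Step~1 gives \eqref{close}.
\end{proof}

\subsection{Verification}
\begin{proof}[Proof of Theorem~\ref{runs}]
\textbf{Step 1. We construct the barrier.}

Since $\kappa'=-|a'|$, the coefficients \eqref{eps} are
\[
\epsilon_1=\frac{\ell^2\kappa}{\gamma^2a^4}\Big[|a'|+\kappa\Big(\frac{2a'}a-\frac{\ell'}\ell\Big)\Big],\qquad
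\epsilon_2=\frac{\ell^2\kappa}{\gamma^2a^4}\Big[|a'|+\frac{\kappa a'}a\Big],\qquad \epsilon_3=\frac{\varsigma\kappa}a .
\]
Condition \eqref{cond} gives $\epsilon_1\ge0$ and $S'/S=|a'|/\kappa+\ell'/\ell\ge0$. Extend $\epsilon$ by constants to $\tau>0$. As $\dd/\dd\tau=-\lambda^{-2}\dd/\dd t$ and $\lambda^{-2}\le K\kappa^2$, we have $[\epsilon]\le K\kappa(0)$. For small $\delta_1$, Proposition~\ref{wave} applies. Define $\beta$ by \eqref{scale} and $\beta(0)=\beta_0$. Then $\beta$ decreases to $-\infty$, and
\begin{equation}\label{lam}
\lambda(t)\le K\ee^{K|\beta(t)|}.
\end{equation}
In \eqref{lam} and the growth estimates below, $K$ may depend on $t_*$ and $\beta_0$.

Extend $\Phi$ by $1$ and $U$ by $-1$ to $\zeta<0$. Define the candidate functions by $v=w=0$ for $t\ge t_*$ and
\begin{equation}\label{cand}
w:=-\frac{\ell}{\gamma a}\int_\zeta^\infty\Phi\,\dd\zeta',\qquad v:=-\frac{\ell^2}{\gamma a^2}\int_\zeta^\infty U\,\dd\zeta',\qquad t<t_* .
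\end{equation}
Put $g:=x+w$ and $V:=x+\gamma(T-t)+v$. Then $w_z=A\Phi$ and $v_z=SU$, and $v,w$ are bounded on $W$.

\textbf{Step 2. We check Definition~\ref{classical}(1).}

For $t<t_*$, the boundary conditions in \eqref{sys} make $v_z,v_{zz},v_t,w_z,w_t$ continuous across $\zeta=0$. These derivatives, and $v,w$ themselves, are bounded by $K(1+\lambda)^2(1+|\zeta|)\ee^{-\zeta^+}$.

If $z\ge\beta(t)+1$, then $\zeta\ge\lambda$ and this bound is $O(\ee^{-\lambda/2})$. All these functions therefore tend to zero, locally uniformly in $z$, as $t\uparrow t_*$. If $z\le\beta(t)+1$, then $|\beta(t)|\le|z|+K$, and by \eqref{lam} the bound is $O(\ee^{K|z|})$. This proves the required smoothness and growth on $\Qc$.

\textbf{Step 3. We check Definition~\ref{classical}(2).}

For $t\ge t_*$ this follows from $\ell>0$, so let $t<t_*$. In $W$, the functions $\Ac w$ and $\Lambda$ have zero $z$-derivative by \eqref{sys}, and they tend to zero as $z\to\infty$. Hence they vanish. In $P$ we have $Dg=-a+\kappa A=0$ and $\Lambda_z=-S'$. By continuity of $\Lambda$,
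\[
\Lambda=S'(t)\,(\beta(t)-z)\ge0\quad\text{in }P .
\]
Next, $\ell+Dv=\ell\,(1+U)$, which vanishes on $P$. Both $U-U_0$ and its $\zeta$-derivative vanish at $\zeta=0$, so \eqref{close} gives $|U-U_0|\le K[\epsilon]\min\{\zeta^2,1\}$ for $\zeta\ge0$, with an absolute constant $K$. Since $1+U_0=(1-\ee^{-2\zeta})^2\ge\frac12\min\{\zeta^2,1\}$, we obtain $\ell+Dv>0$ in $W$ when $\delta_1$ is small.

\textbf{Step 4. We show that the law is admissible and has the functions $V$ and $g$.}

For $s<t_*$, the process $Z=\varsigma(X+a(t_*)\xi)$ satisfies $\dd Z=\varsigma\,\dd B+\kappa\,\dd\xi$. By Skorohod's lemma, the reflection problem has the unique solution
\[
\xi_s=y+\int_{[t,s]}\frac{\dd R}{\kappa},\qquad R_s:=\sup_{t\le s'\le s}\big(\beta(s')-z-\varsigma(B_{s'}-B_t)\big)^+,\qquad R_{t-}:=0 .
\]
Its only possible jump is at time $t$. Let $B^*:=\max_{[t,T]}|B-B_t|$. The process $R$ can increase at $s$ only if $\beta(s)\ge z-B^*$. Purchases therefore stop strictly before $t_*$, and \eqref{lam} gives
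\[
\xi_T-y\le K\ee^{K(|z|+B^*)},\qquad \max_s|Z_s|\le K(1+|z|+B^*).
\]
So $X_T$ and the cost have moments of all orders, and the law is admissible.

After the initial jump the state stays in $\overline W$, where $v$ and $w$ are $C^{2,1}$ up to the boundary. It\^o's formula gives
\[
\dd g=g_x\,\dd B,\qquad \dd v=\gamma(1-g_x^2)\,\dd s+v_x\,\dd B-\ell\,\dd\xi .
\]
These identities also hold for the initial jump, because $v$ and $w$ are affine in $z$ on $P$. The integrands $g_x,v_x$ are $O(\ee^{K|Z|})$, so the stochastic integrals are square-integrable martingales. Hence $g=\Eb X_T$ and $\Var X_T=\Eb\int_t^Tg_x^2\,\dd s$, and
\[
V=x+\gamma\Var X_T+\Eb\int_t^T\ell\,\dd\xi=J .
\]
By Lemma~\ref{verify}, the law is a classical equilibrium.

Its threshold is $k(x',t)=\max\{-1,(\beta(t)-\varsigma x')/\kappa(t)\}$ for $t<t_*$, and $k=-1$ afterwards. This function is continuous. Brownian motion crosses the barrier with positive probability, so purchases occur with positive probability. Finally, \eqref{size} follows from \eqref{vw}, \eqref{close}, \eqref{cand} and $\int_0^\infty\Phi_0\,\dd\zeta=1/2$.
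\end{proof}

\section{Structural Analysis of the Runs}\label{structure}
\subsection{Comparison with the Null Law}
If $\alpha<b$, a run buys when the exposure is low, which amplifies the noise. If $\alpha>b$, it buys when the exposure is high, which partly hedges the noise. Recall that $v$ is the cost of a law minus the cost of never buying.

\begin{proposition}\label{welfare}
Consider an equilibrium constructed in Theorem~\ref{runs}, with $\delta_1$ sufficiently small, and let $t<t_*$.

(1) If $\alpha<b$, then $w_z\ge0$, $v_{zz}\ge0$, $v_z\le0$ and $v>0$.

(2) If $\alpha>b$, there is $d_0>0$, independent of $t$ and $\beta_0$, such that $v<0$ whenever $z-\beta(t)>d_0$.
\end{proposition}
\begin{proof}
(1) Here $\epsilon_3\ge0$. Lemma~\ref{linear}(2) gives $\Phi\ge0$. The function $\Phi_{\zeta\zeta}$ solves $(L_r-\epsilon_2-2\epsilon_1)\Phi_{\zeta\zeta}=0$ for $\zeta>0$, and its boundary values are close to $4$ by \eqref{close}. Hence $\Phi_{\zeta\zeta}\ge0$, and
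\[
(L_r-2\epsilon_2)\Psi=2\Phi_\zeta^2+2(\Phi+\epsilon_3)\Phi_{\zeta\zeta}\ge0 .
\]
So $\Psi\ge0$. As $\Psi(1,\cdot)>0$ by \eqref{close}, the strong maximum principle gives $\Psi>0$ for $\zeta>0$. Thus $U<0$, and the claims follow from \eqref{cand}.

(2) Fix $(z,t)$ with $d:=z-\beta(t)>0$. By \eqref{fbp} with $\varsigma=-1$, the function
\[
G(z',s):=v(z',s)+\gamma w(z',s)^2+2\gamma(z-z')\,w(z',s)
\]
satisfies $\Ac G=0$ in $W$. It has at most linear growth there and vanishes at $t_*$. On the barrier, $v$ and $w$ are bounded, and $w\le-1/K$ by \eqref{size}. For $s\ge t$ we also have $z-\beta(s)\ge d$. If $\vartheta$ is the hitting time of the barrier, optional stopping gives
\[
v(z,t)\le G(z,t)\le(K-2\gamma d/K)\,\Pb(\vartheta<t_*).
\]
The right side is negative for large $d$.
\end{proof}

Thus, for $\alpha>b$, any given state at time $0$ strictly prefers some run to the null law: it suffices to take $\beta_0$ sufficiently negative.

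\subsection{Mixed Regular-Singular Control}\label{mixedsec}
We return to the original variables and let the insurer also choose $\pi\in[0,1]$. For $\alpha_2=0$, the model of LLZ is
\[
\dd X_s=\big[a_L-(a_L-a_H)\pi_s-bX_s\big]\dd s+\sigma(\pi_s)\,\dd B_s-\dd\xi_s,\qquad \sigma(\pi):=\sigma_L+(\sigma_H-\sigma_L)\pi,
\]
with $a_L>a_H$ and $\sigma_H>\sigma_L$. A perturbation now changes $\pi$ and $\xi$ simultaneously on $[t,t+h)$.

\begin{proposition}\label{mixed}
Let Assumption~\ref{over} hold with $m=\infty$ and $\alpha=0$. Suppose that $\sigma_L>0$ and $a_L-a_H\le2\gamma\sigma_L(\sigma_H-\sigma_L)\ee^{-bT}$. Then $\pi\equiv0$, together with the null law or with any run of Proposition~\ref{welfare}(1) for $a_0=a_L$ and $\sigma=\sigma_L$, is an equilibrium of the mixed problem.
\end{proposition}
\begin{proof}
Let $\Ac^\pi$ be the space-time generator, and put $n:=\ee^{-b(T-t)}$. By Proposition~\ref{welfare}(1), and trivially where $v$ and $w$ vanish identically,
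\[
V_x=n(1+v_z)\le n,\qquad V_{xx}+2\gamma g_x^2=n^2\big(v_{zz}+2\gamma(1+w_z)^2\big)\ge2\gamma n^2 .
\]
The expression $\Ac^\pi V+\gamma\sigma(\pi)^2g_x^2$ is nonnegative at $\pi=0$. Its increment from $0$ to $\pi$ is
\[
\tfrac12\big(\sigma(\pi)^2-\sigma_L^2\big)(V_{xx}+2\gamma g_x^2)-\pi(a_L-a_H)V_x\ge\pi n\big[2\gamma\sigma_L(\sigma_H-\sigma_L)n-(a_L-a_H)\big]\ge0 .
\]
The proof of Lemma~\ref{verify} now applies, with $\int_t^{t+h}\sigma(\pi_s)\dd B_s$ in place of $B_{t+h}-B_t$. The two terms that cancel are $\pm\gamma g_x^2(x',t,y')\,\Eb\int_t^{t+h}\sigma(\pi_s)^2\dd s$.
\end{proof}

\begin{remark}
Our results do not decide uniqueness when the loading is negative somewhere, or when $m=\infty$ and the premium rate increases with the coverage. They also do not decide it for the mixed problem with $\sigma_L=0$, which is the case solved explicitly by LLZ.
\end{remark}

\paragraph{Interpretation.}
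The travelling wave has a simple heuristic reading. Suppose that a marginal unit will be bought later with probability $p$, and that a run, once started, lowers the terminal exposure by $\bar I$ on average. Buying the unit now adds $\ell(1-p)$ to the expected loading and removes about $2\gamma a\bar I\,p(1-p)$ from the variance penalty. Smooth fit at $p=1$ forces $\bar I=\ell/(2\gamma a)$, in agreement with \eqref{size}. The net cost is then $\ell(1-p)^2$, which is the profile $\ell(1+U_0)$. Each purchase must therefore be supported by further expected purchases of a fixed size. Close to a finite capacity this is impossible, and the run unravels from the top.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bahouri, H., J.-Y. Chemin and R. Danchin (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

Basak, S. and G. Chabakauri (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies} 23, 2970--3016.

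Bj\"ork, T., M. Khapko and A. Murgoci (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance and Stochastics} 21, 331--360.

Brauner, C.-M., J. Hulshof and A. Lunardi (2000). A general approach to stability in free boundary problems. \emph{Journal of Differential Equations} 164, 16--48.

Cao, J., D. Li, V. R. Young and B. Zou (2026). Equilibrium strategies for singular dividend control problems under the mean-variance criterion. \emph{SIAM Journal on Control and Optimization} 64, 1383--1405.

Christensen, S. and K. Lindensj\"o (2020). On time-inconsistent stopping problems and mixed strategy stopping times. \emph{Stochastic Processes and their Applications} 130, 2886--2917.

Dai, M., Y. Jia and H. Jin (2024). Dynamic mean-variance portfolio selection with transaction costs. Preprint.

Ekeland, I. and A. Lazrak (2010). The golden rule when preferences are time inconsistent. \emph{Mathematics and Financial Economics} 4, 29--55.

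Hu, Y., H. Jin and X. Y. Zhou (2017). Time-inconsistent stochastic linear-quadratic control: Characterization and uniqueness of equilibrium. \emph{SIAM Journal on Control and Optimization} 55, 1261--1279.

Jia, Y., Z. Liang and X. Luo (2026). Equilibria for time-inconsistent regular-singular control problems with non-exponential discount. arXiv:2609.08877.

Ladyzhenskaya, O. A., V. A. Solonnikov and N. N. Ural'tseva (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

Lei, Q. and C. S. Pun (2023). On the well-posedness of Hamilton-Jacobi-Bellman equations of the equilibrium type. arXiv:2307.01986.

Liang, Z. and X. Luo (2025). Stackelberg reinsurance and premium decisions with MV criterion and irreversibility. arXiv:2402.11580.

Liang, Z., X. Luo and F. Yuan (2024). Equilibria for time-inconsistent singular control problems. \emph{SIAM Journal on Control and Optimization} 62.

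Liang, Z., X. Luo and J. Zhang (2026). Equilibrium for regular-singular control under mean-variance criterion: A unified approach via control laws. arXiv:2607.26635.

L\"u, Q., B. Ma and H. Wang (2026). Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173.

Sattinger, D. H. (1976). On the stability of waves of nonlinear parabolic systems. \emph{Advances in Mathematics} 22, 312--355.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23, 165--180.

Widder, D. V. (1944). Positive temperatures on an infinite rod. \emph{Transactions of the American Mathematical Society} 55, 85--95.

Yong, J. (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Mathematical Control and Related Fields} 2, 271--329.
\par\endgroup

\appendix
\section{Proof of Lemma~\ref{linear}}\label{app}
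\begin{proof}
Since $\epsilon_1\ge0$, for $\mu\in[1,3/2]$ we have
\begin{equation}\label{barrier}
(L_r-\epsilon_0)\ee^{-\mu\zeta}=\Big(\mu-\frac{\mu^2}2+\mu r+\mu\epsilon_1\zeta-\epsilon_0\Big)\ee^{-\mu\zeta}\ge\frac18\ee^{-\mu\zeta}.
\end{equation}

We first prove (2). Let $|F|\le K\ee^{-\zeta}$. By \eqref{barrier}, $F+K\ee^{-\zeta-(\tau-\tau_0)/8}$ is a supersolution for $\tau\ge\tau_0$. It is nonnegative at $\tau=\tau_0$ and at $\zeta=0$, and it tends to zero uniformly as $\zeta\to\infty$. By the weak maximum principle it is nonnegative. Letting $\tau_0\to-\infty$ gives $F\ge0$. This also proves the uniqueness in (1).

For existence, solve the equation on $(0,n)\times(-n,n)$ with zero data on the parabolic boundary. By \eqref{barrier} and comparison, the solutions satisfy $|F_n|\le8\|f\|_{\Cc^{1/2}_\mu}\ee^{-\mu\zeta}$.

We use the local Schauder estimate (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapter~IV, Theorem~10.1). For a uniformly parabolic operator with coefficients bounded in $C^{1/2,1/4}$, it bounds the $C^{5/2,5/4}$ norm of a solution on a half-size backward cylinder. The bound is a constant times the sum of the supremum of the solution and the $C^{1/2,1/4}$ norm of the source on the full cylinder. The estimate also holds at a flat boundary with zero data.

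Apply it on cylinders of radius $(1+\zeta)^{-1}$ around $(\zeta,\tau)$. After rescaling these to unit size, the coefficients are uniformly bounded in $C^{1/2,1/4}$. Scaling back, for $n$ large the local $C^{5/2,5/4}$ norm of $F_n$ is at most
\[
K(1+\zeta)^{5/2}\ee^{-\mu\zeta}\|f\|_{\Cc^{1/2}_\mu}.
\]
A subsequence therefore converges locally to a solution with the same bounds. Since $\mu'<\mu$, all polynomial factors in $\zeta$ are absorbed by the weight, and (1) follows.
\end{proof}
\end{document}
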